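# THE OPTIMAL SUBPROBLEM SIZE OF EXCHANGE METHODS FOR STRONGLY MONOTONE SEMI-INFINITE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An exchange method for the semi-infinite variational inequality problem repeatedly solves a subproblem with finitely many of the constraints, adds a constraint violated by more than a tolerance $\sigma$, and drops some old ones. For strongly convex programs in $\mathbb R^n$, subproblems with $n+1$ constraints suffice. We determine how many are needed for variational inequalities, assuming Slater's condition and requiring termination whichever violated constraint is found. Continuously differentiable, Lipschitz continuous, strongly monotone mappings obey a dichotomy. If the Frobenius integrability condition holds, then $n+1$ constraints always suffice. Otherwise there is an affine constraint system on which every dropping rule needs $\Omega(\log(1/\sigma))$ constraints. For $n\ge3$ and small $\sigma$, the worst case over normalized problems is $\Theta(n\log(1/\sigma))$, and a new lexicographic rule attains it. For proximal subproblems in which the Lipschitz constant is $\lambda$ times the proximal weight, the worst case is $\Theta(n\log(1/\sigma)/\log(2+1/\lambda))$. For $n\ge4$ and piecewise affine constraints, the lower bounds persist when a most violated constraint is added, with arbitrary tie-breaking. We also obtain a globally convergent regularized exchange method for solvable monotone problems with Lipschitz continuous constraints.

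**Key words:** *semi-infinite variational inequality problem, exchange method, constraint dropping, integrability, lower bound*

**Mathematics Subject Classification:** *65K15, 90C33, 90C34, 90C60*

## 1 Introduction

Given a nonempty closed convex set $S\subseteq\mathbb R^n$ and a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem (VIP) $\mathrm{VI}(S,F)$ asks for a point $x^*$ with

$$x^*\in S,\qquad \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S.$$

We study the semi-infinite variational inequality problem (SIVIP), in which

$$S=\{x\in\mathbb R^n\mid g(x,t)\le0\ \text{ for all }t\in T\}.$$

Here $T$ is a nonempty compact subset of a Euclidean space, and $g$ is continuous and convex in $x$. We write $h(x)=\max_{t\in T}g(x,t)$.

Outer approximation methods replace $T$ by a finite working set. They solve the resulting VIP and then enlarge the working set by the index of a violated constraint. Methods of this kind were studied by Burachik *et al.* [5] and Fang *et al.* [9]. Kono and Fukushima [17] gave a regularized version that converges for monotone mappings with inexactly solved subproblems. In their method any constraint violated by more than a tolerance $\sigma$ may be added, and the working set grows throughout the inner iterations. They close with two questions. The first is whether the constraint dropping schemes of semi-infinite programming extend to the SIVIP. The second is whether proximal steps can replace the vanishing regularization.

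In convex programming, dropping is justified by the objective function. If the constraints that determine the current solution are kept, the optimal value cannot decrease. This argument goes back at least to Topkis [23] and underlies the exchange methods of [20, 24]; see [4] for a recent method with index dropping. A VIP has no objective function. In the abstract setting of violator spaces, Gärtner *et al.* [12] showed that cycles can then occur and that Clarkson's algorithms [6] nevertheless work. Those algorithms sample from the whole of a finite constraint set. Other methods avoid VIP subproblems altogether, among them relaxed projection methods [1, 10] and the primal-dual method of Thilakasiri and Boob [22], which requires $g$ to be concave in $t$. To our knowledge, the number of constraints that an exchange method for the SIVIP must keep has not been determined.

We determine its order under Slater's condition and the selection criterion of [17]. Our first result is a dichotomy for Lipschitz continuous, strongly monotone mappings. If $F$ satisfies the Frobenius condition, so that away from its zero it is locally a positive multiple of a gradient, then $n+1$ constraints suffice. For *every* other $F$ there is an affine constraint system on which *every* dropping rule needs $\Omega(\log(1/\sigma))$ constraints. Thus a bound independent of $\sigma$ holds for all constraint systems only when the VIP is locally an optimization problem.

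Our second result gives the exact worst-case order and links the two questions of [17]. After scaling, a proximal subproblem has the mapping $x+\lambda\Phi(x)$ with $\Phi$ monotone and $1$-Lipschitz. For $n\ge3$, normalized data and small $\sigma$, the optimal number of constraints per subproblem is

$$\Theta\left(\frac{n\log(1/\sigma)}{\log(2+1/\lambda)}\right)$$

with absolute constants. Hence no fixed proximal weight keeps the subproblems bounded. The upper bound also yields a version of the method of [17] whose $k$th major iteration uses $O(n\log(1/\sigma_k))$ constraints, provided the constraints are Lipschitz continuous.

The lower bounds concern methods whose subproblems are VIPs over subsets of the original constraints, and in which a dropped constraint can return only through the search for a violated one. They do not apply to methods that aggregate constraints. For $n\ge4$ they remain valid when the search returns an arbitrary global maximizer of $g(x,\cdot)$, but our examples then use maxima of two affine functions.

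Several ingredients are classical. The link between the Frobenius condition and the absence of cycles comes from revealed preference theory [7, 15, 16]. Center of gravity methods for the VIP are analyzed in [18, 19], and the idea of retaining only the constraints met by a cutting plane method appears in [13]. Lemma 4.3 can be read as a pursuit game similar to that of [3]. What we add is a nesting of cycles that defeats all rules with small working sets, and two lexicographic potentials that take the place of the objective function.

Section 2 defines exchange methods and their optimal size. Section 3 gives three dropping rules for strongly monotone problems. Section 4 proves the lower bounds and the two main theorems. Section 5 treats monotone problems, and Section 6 contains closing remarks.

## 2 Preliminaries

We write $F'(x)$ for the Jacobian of $F$ and $B(x,r)$ for the closed Euclidean ball. The following assumption is in force in Sections 2–4.

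**Assumption 2.1.**

(i) There is $\mu>0$ with $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

(ii) There is a Slater point $w$, that is, $\phi:=-h(w)>0$.

For $I\subseteq T$ put $S(I)=\{x\mid g(x,t)\le0\text{ for all }t\in I\}$, so that $S(\emptyset)=\mathbb R^n$. The problem $\mathrm{VI}(S(I),F)$ has a unique solution [8], which we denote by $x(I)$. A *basis* of a finite set $I$ is a minimal subset $I'\subseteq I$ with $x(I')=x(I)$.

Fix $\rho>0$ with $B(w,\rho)\subseteq S$, and put $R=\max\{\rho,\|F(w)\|/\mu\}$. Let $G$ be the maximum of $\|F\|$ on $B(w,\rho)$. Strong monotonicity gives $G\ge\mu\rho$, and hence $G\ge\mu R$. The convex functions $g(\cdot,t)$ are uniformly bounded on bounded sets, so they have a common Lipschitz constant $M>0$ on $B(w,2R)$. For a tolerance $\sigma>0$ we put

$$\Delta=\min\{R,\ \sigma/(2M)\}.\tag{2.1}$$

**Lemma 2.2.** *Let $I\subseteq T$.*

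(i) *We have $x(I)\in B(w,R)$.*

(ii) *If $I$ is finite, then each basis of $I$ has at most $n$ elements.*

(iii) *If $0\le\tau\le\phi$ and $g(x,t)\le\tau$ for all $t\in I$, then $x+(\tau/\phi)(w-x)\in S(I)$.*

*Proof.* For $x=x(I)$ we have $\mu\|x-w\|^2\le\langle F(x)-F(w),x-w\rangle\le\langle F(w),w-x\rangle$, which gives (i).

Let $I'$ be a basis. By Slater's condition, $-F(x)$ is a nonnegative combination of subgradients of constraints in $I'$ that are active at $x$ [21, Section 23]. By Carathéodory's theorem, at most $n$ of them are needed. The corresponding constraints already determine $x$, so (ii) follows from minimality.

In (iii), convexity bounds each constraint at the new point by $(1-\tau/\phi)\tau-\tau\le0$. □

**Algorithm 1** (Exchange method).

**Step 0.** Choose $\sigma>0$ and a finite set $T^1\subseteq T$. Set $r:=1$.

**Step 1.** Compute $x^r=x(T^r)$.

**Step 2.** Find $t^r\in T$ with $g(x^r,t^r)>\sigma$. If there is none, stop.

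**Step 3.** Choose $T^{r+1}$ with $t^r\in T^{r+1}\subseteq T^r\cup\{t^r\}$. Set $r:=r+1$ and go to Step 1.

A *dropping rule* specifies the choice in Step 3. It may depend on all the problem data and on the history of the run. The rule that drops nothing gives the inner iteration of [17] with exact subproblem solutions.

**Definition 2.3.** For a given SIVIP, $\kappa(\sigma)$ is the least $K$ for which some dropping rule has the following property: every run of Algorithm 1 with $T^1=\emptyset$ stops and satisfies $|T^r|\le K$ for all $r$. The number $\kappa^{\max}(\sigma)$ is defined in the same way, using only the runs in which each $t^r$ maximizes $g(x^r,\cdot)$ over $T$.

Clearly $\kappa^{\max}(\sigma)\le\kappa(\sigma)$. The initial set is prescribed because a fortunate choice could solve the problem at once.

**Definition 2.4.** The mapping $F$ is *integrable* if it satisfies the Frobenius condition

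$$\langle F'(x)u,v\rangle=\langle F'(x)v,u\rangle\quad\text{whenever }F(x)\ne0\text{ and }u,v\perp F(x).$$

Gradients are integrable, and so are all mappings with $n\le2$. For $n\ge3$ the condition is restrictive. Where $F(x)\neq0$, it says that $F'(x)-F'(x)^\top$ either vanishes or has rank two and contains $F(x)$ in its range. In Examples 2–4 of [17] this matrix has rank at least four, so none of the regularized mappings used there is integrable.

## 3 Dropping Rules for the Strongly Monotone SIVIP

We begin with integrable mappings, for which the classical rule works.

**Rule A.** Let $T^{r+1}$ consist of $t^r$ and a basis of $T^r$.

The next lemma is a global form of the Frobenius theorem, of a type familiar in demand theory [7, 15]. We prove the version that we need.

**Lemma 3.1.** *Let $F$ be integrable and Lipschitz continuous, and suppose that its zero $z$ differs from $w$. Then on the open set $D=\{x\mid z\notin[x,w]\}$ there is a continuously differentiable function $f$ such that $\nabla f(x)$ is a positive multiple of $F(x)$ for each $x\in D$.*

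*Proof.* Translate so that $z=0$, and let $L$ be a Lipschitz constant of $F$. For $x\in D$ and $\tau\in[0,1]$, the point $Y=(1-\tau)x+\tau w$ is nonzero. Define $\zeta(x,\tau)$ by

$$\partial_\tau\zeta=-\frac{\langle F(e^\zeta Y),w-x\rangle}{\langle F(e^\zeta Y),Y\rangle},\qquad\zeta(x,0)=0.$$

The denominator is at least $\mu e^\zeta\|Y\|^2$. The right-hand side is therefore continuously differentiable and bounded in absolute value by $L\|w-x\|/(\mu\|Y\|)$. Hence $\zeta$ exists for $0\le\tau\le1$, is continuously differentiable, and has continuous mixed derivatives in $x$ and $\tau$. Put $X=e^\zeta Y$ and $f(x)=e^{\zeta(x,1)}$. Then

$$X(x,0)=x,\qquad X(x,1)=f(x)w,\qquad\langle F(X),\partial_\tau X\rangle=0.$$

Fix a direction $d$. Let $V$ be the derivative of $X$ with respect to $x$ in that direction, and put $b(\tau)=\langle F(X),V\rangle$. Differentiating the last identity in the direction $d$ gives $\langle F(X),\partial_\tau V\rangle=-\langle F'(X)V,\partial_\tau X\rangle$. Therefore

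$$b'(\tau)=\langle F'(X)\partial_\tau X,V\rangle-\langle F'(X)V,\partial_\tau X\rangle.$$

Write $V=V_0+bF(X)/\|F(X)\|^2$ with $V_0\perp F(X)$. By integrability, $V_0$ contributes nothing to the right-hand side. Thus $b'=a(\tau)b$ for a continuous function $a$ that does not depend on $d$. It follows that

$$\langle F(f(x)w),w\rangle\,\langle\nabla f(x),d\rangle=b(1)=\exp\Big(\int_0^1a(\tau)\,d\tau\Big)\langle F(x),d\rangle.$$

The first factor on the left is positive, and $d$ is arbitrary. □

**Proposition 3.2.** *If $F$ is integrable and Lipschitz continuous, then Algorithm 1 with Rule A stops, and $|T^r|\le n+1$ for $r\ge2$.*

*Proof.* The size bound follows from Lemma 2.2 (ii). Let $z$ be the zero of $F$. Let $\mathcal E$ be the compact set of pairs $(x,y)\in B(w,R)^2$ with

$$\langle F(x),y-x\rangle\ge0,\qquad\langle F(x),w-x\rangle\ge0,\qquad\|y-x\|\ge\sigma/M.$$

Under Rule A we have $(x^r,x^{r+1})\in\mathcal E$.

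Let $(x,y)\in\mathcal E$. Since $\langle F(x),z-x\rangle<0$ unless $x=z$, we have $y\ne z$. Suppose also that $x\ne z$. The half-space $\{p\mid\langle F(x),p-x\rangle\ge0\}$ then contains $x$, $y$ and $w$, but not $z$. Hence $w\ne z$ and $[x,y]\subset D$. Moreover $\langle F(x+s(y-x)),y-x\rangle>0$ for $s>0$, so Lemma 3.1 gives $f(y)>f(x)$.

In an infinite run, $f(x^r)$ would therefore increase for $r\ge2$. Let $(x',x,y)$ be an accumulation point of $(x^{r-1},x^r,x^{r+1})$. Both $(x',x)$ and $(x,y)$ lie in $\mathcal E$. Thus $x\ne z$, the points $x,y$ lie in $D$, and $f(y)>f(x)$. But both values equal $\lim_r f(x^r)$, a contradiction. □

For a general mapping we measure progress by the record of a center of gravity method. Call a point $z$ of a convex body $W$ *balanced* if every closed half-space with $z$ on its boundary contains at most $2/3$ of the volume of $W$. Grünbaum [14] proved that the centroid has this property with $1-1/e$ in place of $2/3$. Balanced points can also be found by random sampling [2]. Put

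$$K=\left\lceil3n\ln\frac{4GR^2}{\mu\rho\Delta^2}\right\rceil.\tag{3.1}$$

A *trace* for a finite set $I\subseteq T$ starts from $W_1=B(w,R)$ and has $K$ steps. Step $i$ selects a balanced point $z_i$ of $W_i$ and is of one of two types.

- *Type 0:* $z_i\in S(I)$. Put $d_i=F(z_i)$, or take any $d_i\ne0$ if $F(z_i)=0$.
- *Type 1:* $z_i\notin S(I)$. Record an index $t_i\in I$ with $g(z_i,t_i)>0$, and let $d_i$ be a subgradient of $g(\cdot,t_i)$ at $z_i$.

In both cases $d_i\neq0$, and we set $W_{i+1}=\{y\in W_i\mid\langle d_i,y-z_i\rangle\le0\}$. Any initial segment of a trace can be completed to a trace.

**Lemma 3.3.** *Every trace for $I$ has a step of type 0 with $\|z_i-x(I)\|\le\Delta$.*

*Proof.* Put $\bar x=x(I)$. If $F(z_i)=0$ at a step of type 0, then $z_i=\bar x$. Assume that this does not happen.

Let $\eta=\mu\Delta^2/(4GR)$, which is at most $1/4$. The ball $(1-\eta)\bar x+\eta B(w,\rho)$ lies in $S(I)\cap W_1$. By (3.1) we have $(2/3)^K<(\eta\rho/R)^n$, so this ball has larger volume than $W_{K+1}$. Hence some point $y=(1-\eta)\bar x+\eta u$ with $u\in B(w,\rho)$ is removed at some step $i$. Steps of type 1 remove no point of $S(I)$, so step $i$ has type 0.

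Since $z_i\in S(I)$, strong monotonicity gives $\langle F(z_i),\bar x-z_i\rangle\le-\mu\|z_i-\bar x\|^2$. We also have $\langle F(z_i),u-z_i\rangle\le\langle F(u),u-z_i\rangle\le2GR$. Therefore

$$0<\langle F(z_i),y-z_i\rangle\le-(1-\eta)\mu\|z_i-\bar x\|^2+2\eta GR.$$

This yields $\|z_i-\bar x\|^2\le4\eta GR/\mu=\Delta^2$. □

**Rule B.** Maintain a trace for $T^r$, starting with any trace for $T^1$. Let $T^{r+1}$ consist of $t^r$ and the indices recorded in the trace. To update the trace, find the first step $i$ of type 0 with $g(z_i,t^r)>0$. Keep the earlier steps and the point $z_i$, change step $i$ to type 1 with index $t^r$, and complete the result to a trace for $T^{r+1}$.

**Theorem 3.4.** *Algorithm 1 with Rule B is well defined, stops within $2^K$ iterations, and satisfies $|T^r|\le K$ for $r\ge2$. This remains true if Step 1 only returns a point with $\|x^r-x(T^r)\|\le\Delta$.*

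*Proof.* Lemma 3.3 provides a step of type 0 with $\|z_i-x^r\|\le2\Delta$. At this step $g(z_i,t^r)>\sigma-2M\Delta\ge0$, so the step sought by Rule B exists. In particular at most $K-1$ steps have type 1, and $|T^{r+1}|\le K$.

The retained steps are valid for $T^{r+1}$. Those of type 1 use indices in $T^{r+1}$. At those of type 0, the point satisfies all constraints in $T^r\cup\{t^r\}$, by the choice of $i$.

The types of a trace form a binary word of length $K$. Each update preserves the first $i-1$ letters and changes the $i$th from 0 to 1. The word thus increases lexicographically, which can happen at most $2^K-1$ times. □

Fewer constraints suffice when $F$ is close to the identity. Suppose that $x\mapsto F(x)-x$ is $\lambda$-Lipschitz with $0<\lambda\le1/2$. We take $\mu=1/2$, so that $R\ge2\|F(w)\|$, and put

$$\ell=\left\lceil\frac{\ln(2R/\Delta)}{\ln(1/\lambda)}\right\rceil,\qquad\tau=\min\left\{\frac\sigma2,\ \frac{\phi\Delta^2}{16R^2}\right\}.$$

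Let $P_C$ denote the projection onto a closed convex set $C$. Finite sets $I_1,\dots,I_\ell\subseteq T$ determine the points

$$y_0=w,\qquad c_i=y_{i-1}-F(y_{i-1}),\qquad y_i=P_{S(I_i)}(c_i)\quad(i=1,\dots,\ell).$$

If $g(y_i,t)>\tau$, a *repair with $t$* replaces $I_i$ by a basis of $I_i\cup\{t\}$ for the mapping $x\mapsto x-c_i$. The points are then recomputed.

**Rule C.** Start with $I_1=\dots=I_\ell=\emptyset$. In Step 3, make repairs with indices from $T^r$ as long as possible. Then set $T^{r+1}=I_1\cup\dots\cup I_\ell\cup\{t^r\}$.

**Theorem 3.5.** *If $x\mapsto F(x)-x$ is $\lambda$-Lipschitz with $0<\lambda\le1/2$, then Algorithm 1 with Rule C stops, and $|T^r|\le n\ell+1$ for $r\ge2$.*

*Proof.* The size bound follows from Lemma 2.2 (ii). We have $\|y_i-w\|\le\|c_i-w\|\le\lambda\|y_{i-1}-w\|+\|F(w)\|$, so all the points $c_i$ and $y_i$ lie in $B(w,R)$.

A repair at position $i$ leaves $c_1,\dots,c_i$ and $y_1,\dots,y_{i-1}$ unchanged. It moves $y_i$ by at least $\tau/M$ within the old set $S(I_i)$. By the projection inequality, $\|y_i-c_i\|^2$ increases by at least $\tau^2/M^2$. The bounded integer vector

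$$\big(\lfloor M^2\|y_i-c_i\|^2/\tau^2\rfloor\big)_{i=1}^{\ell}$$

thus increases lexicographically. Hence the whole run contains finitely many repairs.

Consider iteration $r$ after its repairs, when $g(y_i,t)\le\tau$ for all $i$ and all $t\in T^r$. Put $\bar y_i=P_{S(T^r)}(c_i)$ and $\tilde y_i=y_i+(\tau/\phi)(w-y_i)$. By Lemma 2.2 (iii), $\tilde y_i\in S(T^r)$. Since $S(T^r)\subseteq S(I_i)$ and the squared norm is convex,

$$\|\bar y_i-y_i\|^2\le\|\bar y_i-c_i\|^2-\|y_i-c_i\|^2\le\|\tilde y_i-c_i\|^2-\|y_i-c_i\|^2\le\frac\tau\phi R^2\le\frac{\Delta^2}{16}.$$

From $x^r=P_{S(T^r)}(x^r-F(x^r))$ we now get $\|y_i-x^r\|\le\lambda\|y_{i-1}-x^r\|+\Delta/4$. Hence $\|y_\ell-x^r\|\le\lambda^\ell R+\Delta/2\le\Delta$, and $g(y_\ell,t^r)>\sigma/2\ge\tau$. The next iteration therefore either stops or makes a repair. □

## 4 Lower Bounds and the Optimal Size

Rule A can fail on very simple data.

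**Example 4.1.** Let $F(x)=(x_1-x_2,\ x_1+x_2,\ x_3+1)^\top$, with the four constraints $\pm x_1\pm x_2+x_3\ge1$. For $q_i=(\cos\frac{i\pi}2,\sin\frac{i\pi}2,0)^\top$, $i\in\mathbb Z_4$, these constraints read $\langle F(q_i),x-q_i\rangle\ge0$. Constraint $i$ alone gives the solution $q_i$, at which constraint $i+1$ is a most violated one. The two together give $q_{i+1}$, with basis $\{i+1\}$. So Rule A can cycle through $q_0,\dots,q_3$, whereas the solution is $(0,0,1)^\top$.

A rule can break such a cycle by retaining one old constraint. We show that nonintegrability produces cycles nested inside one another, and that each level of nesting costs one more constraint.

Let $F_0:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, strongly monotone and not integrable. Then there are a point $p^*$ with $e:=F_0(p^*)\ne0$ and orthonormal vectors $u,v\perp e$ such that $A=F_0'(p^*)$ satisfies

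$$\omega:=\tfrac12\big(\langle Au,v\rangle-\langle Av,u\rangle\big)>0.$$

Positive scaling of the mapping does not affect the solution of a VIP, so we assume $\|e\|=1$. Fix $L\ge\max\{1,\|A\|\}$, and note that $\omega\le L$. Choose $\theta>0$ with

$$\vartheta:=\theta+\max_{x\in B(p^*,2\theta)}\|F_0'(x)-A\|\le c_L\,\omega^2.\tag{4.1}$$

Here $c_L>0$ depends only on $L$. It is taken small enough for $\vartheta\le1/2$ and for the finitely many estimates below. If $F_0$ is affine, we may take $\theta=c_L\omega^2$. Up to the end of Proposition 4.5, the constants in $O(\cdot)$ depend only on $L$.

Let $\Sigma$ be either $\mathbb R^d$ or, when $d\ge4$, the unit sphere with center $o=p^*-\nu$, where $\nu$ is a unit vector orthogonal to $e,u,v$. For $p\in\Sigma$ and $s>0$, define the *cell*

$$C(p,s)=\{x\in\Sigma\mid\|x-p\|\le s,\ |\langle F_0(p),x-p\rangle|\le s^2\}.$$

Put $N=\lceil2\pi L/\omega\rceil$, so that $N\ge7$.

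**Lemma 4.2.** *Let $p\in\Sigma\cap B(p^*,\theta)$ and $0<s\le\theta$.*

(i) *There are points $p_i\in\Sigma$, $i\in\mathbb Z_N$, such that $C(p_i,\theta s)\subseteq C(p,s)$ and*

$$\langle F_0(x),y-x\rangle\ge\theta^2s^2\quad\text{for all }x\in C(p_i,\theta s),\ y\in C(p_{i+1},\theta s).$$

(ii) *For every integer $J\ge1$, the cell $C(p,s)$ contains $J+1$ points at mutual distance at least $s/J$.*

*Proof.* The mapping $F_0$ is $2L$-Lipschitz on $B(p^*,2\theta)$, so $F_0(p)=e+O(\theta)$. We first claim that for $\xi\in\operatorname{span}\{u,v\}$ with $\|\xi\|\le s$, and for $|\tau|\le s^2$, there is a point $Q=Q(\xi,\tau)\in\Sigma$ with

$$\langle F_0(p),Q-p\rangle=\tau,\qquad Q-p-\xi=O(\theta s),\qquad Q-p-\xi\perp u.\tag{4.2}$$

Put $y=p+\xi+ae$, where $a=(\tau-\langle F_0(p),\xi\rangle)/\langle F_0(p),e\rangle=O(\theta s)$. If $\Sigma=\mathbb R^d$, take $Q=y$.

If $\Sigma$ is the sphere, then $p-o=\nu+O(\theta)$ and $y-p\perp\nu$, so $\|y-o\|^2-1=O(\theta s)$. The vector

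$$\nu'=\nu-\frac{\langle F_0(p),\nu\rangle}{\langle F_0(p),e\rangle}\,e=\nu+O(\theta)$$

is orthogonal to $F_0(p)$ and to $u$. For $|b|\le1/4$, the function $b\mapsto\|y+b\nu'-o\|^2-1$ has derivative $2(1+b)+O(\theta)\ge1$. It therefore has a zero $b=O(\theta s)$, and $Q=y+b\nu'$ satisfies (4.2).

The points $Q((j/J-1/2)su,0)$, $j=0,\dots,J$, prove (ii).

For (i), put $\zeta=2\pi/N$, so that $\omega/(2L)\le\zeta\le\omega/L\le1$. Define

$$\xi_i=\frac{\cos(i\zeta)\,u+\sin(i\zeta)\,v}{6\sqrt L},\qquad\gamma_i=\langle A\xi_i,\xi_{i+1}-\xi_i\rangle.$$

Then $|\gamma_i|\le\zeta/36$. The mean of the numbers $\gamma_i$ is

$$\beta=\frac{\omega\sin\zeta-\frac12(1-\cos\zeta)\big(\langle Au,u\rangle+\langle Av,v\rangle\big)}{36L}\ \ge\ \frac{\frac56\omega\zeta-\frac12L\zeta^2}{36L}\ \ge\ \frac{\omega^2}{216L^2}.$$

Let $\tau_i=\sum_{0\le j<i}(\beta-\gamma_j)$. Then $\tau_N=\tau_0=0$ and $|\tau_i|\le4\pi/36<1/2$. Put $p_i=Q(s\xi_i,s^2\tau_i)$. By (4.1) and (4.2), we have $\|p_i-p\|\le s/2$ and $F_0(p_i)=F_0(p)+sA\xi_i+O(\vartheta s)$. Hence

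$$\langle F_0(p_i),p_{i+1}-p_i\rangle=s^2(\tau_{i+1}-\tau_i+\gamma_i)+O(\vartheta s^2)=\beta s^2+O(\vartheta s^2).\tag{4.3}$$

Let $x\in C(p_i,\theta s)$. Then $x\in B(p,s)$, and every $q\in B(p,s)$ satisfies

$$|\langle F_0(q),x-p_i\rangle|\le\theta^2s^2+2L\|q-p_i\|\,\theta s=O(\theta s^2).\tag{4.4}$$

Taking $q=p$ gives $|\langle F_0(p),x-p\rangle|\le s^2/2+O(\theta s^2)\le s^2$. Thus $x\in C(p,s)$.

Finally, let $y\in C(p_{i+1},\theta s)$. Apply (4.4) with $q=x$ to both $x$ and $y$, and use $F_0(x)=F_0(p_i)+O(\theta s)$. Together with (4.3), this gives

$$\langle F_0(x),y-x\rangle=\langle F_0(x),p_{i+1}-p_i\rangle+O(\theta s^2)=\beta s^2+O(\vartheta s^2).$$

By (4.1), this is at least $\theta^2s^2$ when $c_L$ is small. □

Start from $C(p^*,\theta)$ and apply Lemma 4.2 (i) recursively $k$ times. This gives a cell $C_\alpha\subseteq B(p^*,\theta)$ with size parameter $\theta^{k+1}$ for each word $\alpha\in\mathbb Z_N^k$. Write $\alpha\to\alpha'$ if the words differ and, at the first position where they differ, the letter of $\alpha'$ is the letter of $\alpha$ plus one. Then

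$$\langle F_0(x),y-x\rangle\ge\theta^{2(k+1)}\quad\text{if }\alpha\to\alpha',\ x\in C_\alpha,\ y\in C_{\alpha'}.\tag{4.5}$$

**Lemma 4.3.** *For each $k\ge0$ there is a nonempty family $\mathcal A_k$ of subsets of $\mathbb Z_N^k$, closed under taking subsets, with the following property. If $U\in\mathcal A_k$ and $|U|\le k$, then there is a word $\alpha'$ such that $U\cup\{\alpha'\}\in\mathcal A_k$ and $\alpha\to\alpha'$ for all $\alpha\in U$.*

*Proof.* Let $\mathcal A_0$ consist of the empty set and the singleton of the empty word. Write $iU$ for the set obtained by prefixing the letter $i$ to each word in $U$. For $k\ge1$ define

$$\mathcal A_k=\{\,iU'\cup(i+1)U''\mid i\in\mathbb Z_N,\ U',U''\in\mathcal A_{k-1}\,\}.$$

Closure under subsets follows by induction, and the extension property is trivial for $k=0$.

Let $k\ge1$ and $U=iU'\cup(i+1)U''$ with $|U|\le k$. We may assume $|U''|\le k-1$. This is automatic if $U'\ne\emptyset$, and otherwise we rewrite $U$ as $(i+1)U''\cup(i+2)\emptyset$. By induction, $U''$ has an extension $\alpha''$. Prefixing the letter $i+1$ to $\alpha''$ gives the required word. □

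To obtain the factor $n$, we use $m$ copies of $F_0$. Write $x=(x_1,\dots,x_m)$ with blocks $x_j\in\mathbb R^d$, and put

$$F(x)=(F_0(x_1),\dots,F_0(x_m)).\tag{4.6}$$

We may append unconstrained coordinates on which $F$ is a positive multiple of the identity. They play no role in the proofs. For $q\in B(p^*,\theta)$ we have $1/2\le\|F_0(q)\|\le2$, and we define the affine function

$$\psi_q(y)=\langle F_0(q),q-y\rangle/\|F_0(q)\|.$$

**Proposition 4.4.** *Let $F$ be given by (4.6), put $w_0=p^*+e/2$, and consider the affine constraints*

$$g(x,(j,a,b))=\langle a,x_j-w_0\rangle-b,\qquad1\le j\le m,\quad\|a\|=1,\quad\tfrac14\le b\le1.\tag{4.7}$$

*Then, for every $\sigma>0$,*

$$\kappa(\sigma)\ge m\left\lfloor\frac{\ln(1/(4\sigma))}{2\ln(1/\theta)}\right\rfloor.$$

*Proof.* Take $\Sigma=\mathbb R^d$, and let $k\ge0$ satisfy $4\sigma\le\theta^{2(k+1)}$. For any rule that keeps $|T^r|<m(k+1)$, we construct an infinite run.

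For $q\in B(p^*,\theta)$, the function $\psi_q(x_j)+2\sigma$ has the form (4.7), with $a=-F_0(q)/\|F_0(q)\|$ and $b=1/2+O(\theta)$. Step 2 will return only such constraints, each labeled by a word $\alpha$ with $q\in C_\alpha$. We maintain the invariant that, in each block, the labels of the working set are distinct and form a member of $\mathcal A_k$. It holds initially, and dropping constraints preserves it.

At iteration $r$, some block $j$ has at most $k$ constraints. Apply Lemma 4.3 to their labels to get a word $\alpha'$, and pick $q'\in C_{\alpha'}$. By (4.5), each working constraint of this block satisfies

$$\psi_q(q')+2\sigma\le-\tfrac12\theta^{2(k+1)}+2\sigma\le0.$$

Replacing the $j$th block of $x^r$ by $q'$ thus gives a point of $S(T^r)$. Hence $\langle F_0(x^r_j),q'-x^r_j\rangle\ge0$, and monotonicity gives $\psi_{q'}(x_j^r)\ge0$.

The constraint $\psi_{q'}(x_j)+2\sigma\le0$ is therefore violated at $x^r$ by at least $2\sigma$. Step 2 returns it with the label $\alpha'$. The invariant is preserved, so the run never stops. □

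This run responds to the choices that are actually made in Step 3, so randomized rules fail as well. We next show that exact maximization in Step 2 does not remove the obstruction for convex constraints.

**Proposition 4.5.** *Let $F$ be given by (4.6) with $d\ge4$, and let $0<16m^2\sigma\le\theta^4$. There is a constraint system satisfying Slater's condition, in which each $g(\cdot,t)$ is the maximum of two $1$-Lipschitz affine functions, such that*

$$\kappa^{\max}(\sigma)\ge m\left\lfloor\frac{\ln(1/(16m^2\sigma))}{4\ln(1/\theta)}\right\rfloor.$$

*Proof.* Let $k\ge0$ satisfy $16m^2\sigma\le\theta^{4(k+1)}$, and let $z$ be the zero of $F_0$. Choose the sign of $\nu$ so that $\langle\nu,z-p^*\rangle\ge0$. Then $\|z-o\|\ge1$. Let $\Sigma$ be the unit sphere with center $o$, and define

$$g(x,(j,q,i,a))=\max\{\eta\,\psi_q(x_j),\ \langle a,x_i-o\rangle-1+2\sigma\},\tag{4.8}$$

where $1\le i,j\le m$, $q\in B(p^*,\theta)$ and $\|a\|=1$. The constant $\eta\in(0,1]$ is fixed below.

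Let every block of $w$ equal $o+e/2$. Since $\psi_q(o+e/2)=-1/2+O(\theta)$, the point $w$ is a Slater point and $B(w,1/4)\subseteq S$. All iterates lie in $B(w,R)$, and $R$ does not depend on $\eta$. Choose $\eta$ so that the first term in (4.8) is at most $\sigma$ on this ball.

Consider a rule that keeps $|T^r|<m(k+1)$. Assign the index $(j,q,i,a)$ to block $j$, and maintain the invariant on labels from the preceding proof. We maintain also that some block of $x^r$ has distance at least one from $o$. This holds for $r=1$, when each block equals $z$.

At iteration $r$, choose $i$ to maximize $\|x^r_i-o\|$, and put $a=(x^r_i-o)/\|x^r_i-o\|$. For *every* $j$ and $q$, the index $(j,q,i,a)$ is then a global maximizer of $g(x^r,\cdot)$, with value at least $2\sigma$. Choose a block $j$ with at most $k$ labels, and a word $\alpha'$ from Lemma 4.3.

Each constraint (4.8) is equivalent to two inequalities, one for each term, and each inequality involves a single block. By (4.5), all points of $C_{\alpha'}$ satisfy the inequalities of the first kind that $T^r$ imposes on block $j$. Including the new one, there are at most $m(k+1)$ inequalities of the second kind. For $y\in\Sigma$ and a unit vector $a'$,

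$$\langle a',y-o\rangle-1=-\tfrac12\|y-o-a'\|^2.$$

So each of these inequalities excludes from $\Sigma$ only points of an open ball of radius $2\sqrt\sigma$. By Lemma 4.2 (ii), the cell $C_{\alpha'}$ contains $m(k+1)+1$ points at mutual distance at least

$$\frac{\theta^{k+1}}{m(k+1)}\ge\frac{\theta^{2(k+1)}}m\ge4\sqrt\sigma.$$

Each ball contains at most one of them, so some point $q'\in C_{\alpha'}$ is not excluded.

Step 2 returns $t^r=(j,q',i,a)$ with the label $\alpha'$. Whatever is dropped, the next subproblem splits into blocks. The feasible set of block $j$ contains $q'$ and lies in $\{y\mid\langle F_0(q'),y-q'\rangle\ge0\}$. Hence $x^{r+1}_j=q'\in\Sigma$. Both invariants are preserved, and the run is infinite. □

We can now state the two main theorems.

**Theorem 4.6.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, Lipschitz continuous and strongly monotone.*

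(i) *If $F$ is integrable, then $\kappa(\sigma)\le n+1$ for every constraint system satisfying Slater's condition and every $\sigma>0$.*

(ii) *If $F$ is not integrable, then there are $c_F>0$ and an affine constraint system satisfying Slater's condition such that $\kappa(\sigma)\ge c_F\ln(1/\sigma)$ for all sufficiently small $\sigma$.*

(iii) *If $F$ is not integrable and $n\ge4$, then there is $c_F>0$ such that, for each sufficiently small $\sigma$, some piecewise affine convex constraint system satisfying Slater's condition has $\kappa^{\max}(\sigma)\ge c_F\ln(1/\sigma)$.*

*Proof.* Part (i) is Proposition 3.2. Parts (ii) and (iii) follow from Propositions 4.4 and 4.5 with $m=1$ and $d=n$. They do not use Lipschitz continuity. □

For $\lambda>0$, let $\mathcal P(n,\lambda)$ be the class of SIVIPs in $\mathbb R^n$ with the following properties:

- $F(x)=x+\lambda\Phi(x)$, where $\Phi$ is continuously differentiable, monotone and $1$-Lipschitz;
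- each $g(\cdot,t)$ is $1$-Lipschitz;
- some Slater point $w$ satisfies $B(w,1/4)\subseteq S$ and $\|F(w)\|\le2\sqrt n$.

The first property describes proximal subproblems. If $\hat F$ is monotone and $\hat L$-Lipschitz, then $\hat F(x)+\varepsilon(x-\hat x)$, divided by $\varepsilon$, has this form with $\lambda=\hat L/\varepsilon$.

**Theorem 4.7.** *There are absolute constants $c,C>0$ such that, for $n\ge3$, $\lambda>0$ and $0<\sigma\le(\min\{\lambda,1/\lambda\}/n)^C$,*

$$c\,\frac{n\ln(1/\sigma)}{\ln(2+1/\lambda)}\ \le\ \sup_{\mathcal P(n,\lambda)}\kappa(\sigma)\ \le\ C\,\frac{n\ln(1/\sigma)}{\ln(2+1/\lambda)}.$$

*The lower bound holds already for affine $F$ and affine constraints. For $n\ge4$, both inequalities also hold for $\sup_{\mathcal P(n,\lambda)}\kappa^{\max}(\sigma)$.*

*Proof.* For the upper bound, take $\rho=1/4$ and $M=1$, so that $\Delta=\sigma/2$.

If $\lambda\le1/2$, then $R\le4\sqrt n$, and Theorem 3.5 gives

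$$\kappa(\sigma)\le1+n\left\lceil\frac{\ln(16\sqrt n/\sigma)}{\ln(1/\lambda)}\right\rceil.$$

This has the stated order, because $\sigma\le\lambda/n$ and $\ln(2+1/\lambda)\le2\ln(1/\lambda)$.

If $\lambda>1/2$, we take $\mu=1$. Then $R\le2\sqrt n$ and $G\le2\sqrt n+(1+\lambda)/4$. Theorem 3.4 gives $\kappa(\sigma)=O(n\ln(n(1+\lambda)/\sigma))=O(n\ln(1/\sigma))$, with absolute constants.

For the lower bound, take $d=3$ for $\kappa$ and $d=4$ for $\kappa^{\max}$. Let $u,v,e$ be the first three unit vectors of $\mathbb R^d$. Put $E=vu^\top-uv^\top$, $\omega=\min\{\lambda,1\}$ and

$$F_0(y)=y+\omega Ey+e.$$

We may use $p^*=0$, $L=2$ and $\theta=c_L\omega^2$. Thus $\ln(1/\theta)$ is at most an absolute multiple of $\ln(2+1/\lambda)$.

Take $m=\lfloor n/d\rfloor\ge n/8$ copies. On the remaining coordinates let $F$ be the identity and let $w$ vanish. The blocks of the Slater points in Propositions 4.4 and 4.5 are $e/2$ and $e/2-\nu$, respectively, and $\|F_0\|\le2$ at both. Hence both problems belong to $\mathcal P(n,\lambda)$.

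If $C$ is large, the hypothesis gives $\sqrt\sigma\le\theta^4/(16n^2)$. The argument of the floor function in either proposition is then at least $\ln(1/\sigma)/(8\ln(1/\theta))$, which is at least one. The lower bounds follow. □

## 5 Algorithm for the Monotone SIVIP

We now insert Rule B into the regularized method of [17]. Assumption 2.1 is replaced by the following.

**Assumption 5.1.**

(i) $F$ is monotone, and the SIVIP has a solution.

(ii) There is a Slater point $w$, with $\phi=-h(w)>0$.

(iii) Each $g(\cdot,t)$ is $M$-Lipschitz on $\mathbb R^n$.

Conditions (i) and (ii) are those of [17]. Condition (iii) holds for affine constraints and makes the size bound explicit.

Put $F^k(x)=F(x)+\varepsilon_k(x-w)$. Let $\Delta_k$ and $K_k$ be given by (2.1) and (3.1) for the mapping $F^k$, the modulus $\varepsilon_k$ and the tolerance $\sigma_k$. As in [17], we measure accuracy by the regularized gap function [11]

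$$f^k_I(x)=\max_{y\in S(I)}\Big\{\langle F^k(x),x-y\rangle-\frac{\varepsilon_k}2\|y-x\|^2\Big\}.$$

**Algorithm 2** (Regularized exchange method).

**Step 0.** Choose positive sequences $\{\varepsilon_k\}$ and $\{\sigma_k\}$ decreasing to zero, with $\sigma_k=O(\varepsilon_k)$. Put $\delta_k=\varepsilon_k\Delta_k^2/2$. Set $I:=\emptyset$ and $k:=1$.

**Step 1.** Compute $x^k$ as follows.

> **Step 1-0.** Construct a trace for $I$ and $F^k$, of length $K_k$.
>
> **Step 1-1.** Find $x\in S(I)$ with $f^k_I(x)\le\delta_k$.
>
> **Step 1-2.** Find $t\in T$ with $g(x,t)>\sigma_k$. If there is none, set $x^k:=x$ and go to Step 2. Otherwise update $I$ and the trace by Rule B, and go to Step 1-1.

**Step 2.** Set $k:=k+1$ and go to Step 1.

**Theorem 5.2.** *Under Assumption 5.1, Algorithm 2 has the following properties.*

(i) *Each major iteration is finite. The subproblems of the $k$th major iteration have at most $15n\ln(C_0/\sigma_k)$ constraints, where $C_0$ does not depend on $k$.*

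(ii) *The sequence $\{x^k\}$ is bounded, and its accumulation points solve the SIVIP.*

(iii) *If $\sigma_k/\varepsilon_k\to0$, then $\{x^k\}$ converges to the solution nearest to $w$.*

*Proof.* (i) Let $\bar x$ solve $\mathrm{VI}(S(I),F^k)$. Taking $y=\bar x$ gives $f_I^k(x)\ge\frac12\varepsilon_k\|x-\bar x\|^2$ for $x\in S(I)$. Step 1-1 thus returns a point within $\Delta_k$ of $\bar x$, and Theorem 3.4 applies. The working set has at most $\max_{j\le k}K_j$ elements.

In (3.1), the quantity $G$ is bounded in $k$, while $R=O(1/\varepsilon_k)$ and $1/\Delta_k=O(1/\sigma_k)$. The argument of the logarithm is therefore $O(\varepsilon_k^{-3}\sigma_k^{-2})=O(\sigma_k^{-5})$.

(ii) We follow the argument of [17, Theorem 4.3]. Since $S\subseteq S(I)$, every $y\in S$ satisfies

$$\delta_k\ge\langle F(x^k),x^k-y\rangle+\frac{\varepsilon_k}2\big(\|x^k-w\|^2-\|y-w\|^2\big).\tag{5.1}$$

The solution set is closed and convex. Let $x^*$ be its point nearest to $w$. For large $k$, Lemma 2.2 (iii) gives $x^k+(\sigma_k/\phi)(w-x^k)\in S$. Hence

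$$\langle F(x^k),x^k-x^*\rangle\ge\langle F(x^*),x^k-x^*\rangle\ge-\frac{\sigma_k}\phi\|F(x^*)\|\,\|x^k-w\|.$$

Together with (5.1) for $y=x^*$, this gives

$$\|x^k-w\|^2\le\|x^*-w\|^2+\Delta_k^2+\frac{2\sigma_k}{\phi\varepsilon_k}\|F(x^*)\|\,\|x^k-w\|.\tag{5.2}$$

Since $\Delta_k\to0$ and $\sigma_k=O(\varepsilon_k)$, the sequence is bounded. Its accumulation points are feasible because $h(x^k)\le\sigma_k$. Passing to the limit in (5.1) shows that they are solutions.

(iii) By (5.2), no accumulation point is farther from $w$ than $x^*$. By (ii), each of them therefore equals $x^*$. □

The order in (i) cannot be improved for inner iterations that start from the empty set.

**Proposition 5.3.** *There are absolute constants $c,\bar\sigma>0$ with the following property. For each $n\ge3$ there is a problem with affine data satisfying Assumption 5.1 such that, for all $\varepsilon\in(0,1]$ and $\sigma\in(0,\bar\sigma]$, the problem with mapping $F(x)+\varepsilon(x-w)$ has $\kappa(\sigma)\ge cn\ln(1/\sigma)$.*

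*Proof.* Take $\lfloor n/3\rfloor$ copies of the mapping $y\mapsto Ey+e$ on $\mathbb R^3$, with $E$ and $e$ as in the proof of Theorem 4.7. Let $F$ vanish on the remaining coordinates. Use the constraints (4.7) with $w_0=0$, and put $w=0$. Each block ranges over a compact ball, so a solution exists.

At $p^*=-e/2$, the regularized block mapping has the value $(1-\varepsilon/2)e$. After division by $1-\varepsilon/2$, it satisfies $\omega\ge1$ and $\|A\|\le3$. Thus (4.1) holds with $L=3$ and $\theta=c_L$ for every $\varepsilon\in(0,1]$. Since $p^*+e/2=w_0$, Proposition 4.4 applies. □

## 6 Conclusion

We have determined the order of the subproblem size that exchange methods need for the strongly monotone SIVIP, under Slater's condition and with an arbitrary choice of violated constraint. Among continuously differentiable, Lipschitz continuous, strongly monotone mappings, the bound $n+1$ of convex programming holds for all constraint systems exactly when the mapping is integrable. In the worst case the size grows like $n\log(1/\sigma)$, and a proximal term reduces it only by the logarithm of its weight. Rule B gives the regularized method of [17] a constraint dropping scheme of this size.

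Two matters lie outside our results. The lower bound for most violated constraints uses piecewise affine functions and ties among the maximizers, so it does not cover affine constraints combined with exact maximization. Also, we have optimized only the size of the subproblems. The bound $2^K$ on the number of iterations of Rule B is exponential in $n$, and the best trade-off between the two quantities remains to be found.
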